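# Trading Negative Samples for Adversarial Robustness: A Sharp Exchange Rate for Contrastive Learning with Gaussian Augmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds for adversarial contrastive learning are informative only once an adversarial training problem has been solved. We show that additional negative samples can take the place of that problem. Consider any similarity score, and measure its ordinary InfoNCE risk with $K$ negatives and Gaussian noise of level $\sigma$ on the anchor. We smooth the score explicitly, using a random bank of negatives. Against $k<K$ negatives and an $\ell_2$ attacker of radius $\beta$ who sees them all, the expected InfoNCE risk of the smoothed score exceeds the ordinary risk by at most $ke^{\beta^2/\sigma^2}/(K-k+1)$. This holds for every data distribution and every dimension. The constant in the exponent is optimal, even against the inscribed $\ell_\infty$ ball. We also prove a converse with the matching radius $\sigma\sqrt{\log K}$, for all distributions in which the noisy anchor carries $o(\log K)$ nats about the clean anchor given the positive. The main tool is a Harnack inequality for ratios of Gaussian averages.

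## 1 Introduction

Contrastive learning trains an encoder to recognize the positive partner of an anchor among many negative samples. Adversarial contrastive learning (ACL) asks for the same ability after an attacker, who knows the positive and the negatives, has perturbed the anchor.

Ghanooni et al. (2024) bounded the generalization gap of ACL by discretizing the perturbation set and adding the perturbed anchors to the dataset alongside the negatives. Perturbations and negatives then enter their bound through the same logarithm. This suggests that the two may be exchangeable in the learning problem itself: can a model become robust by facing more negatives, without ever facing an attacker? The question matters because these bounds start from the empirical adversarial risk, and even evaluating that risk for a neural network requires solving a nonconvex maximization problem.

We answer the question for Gaussian augmentation and determine the rate of exchange. Our contributions are the following.

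- **Negatives replace the attacker.** For every score $s$, an explicit smoothed score $\bar s$ satisfies
$$\mathbb E\,L^{\rm adv}_k(\bar s)\le L_K(s)+\frac{k\,e^{\beta^2/\sigma^2}}{K-k+1}.$$
Here $L_K$ is the InfoNCE risk with $K$ negatives and anchor noise of level $\sigma$, and $L_k^{\rm adv}$ is the InfoNCE risk with $k$ negatives under $\ell_2$ attacks of radius $\beta$. The expectation is over a bank of $K-k$ negatives. We give versions for the hinge loss and the retrieval error. If all samples are augmented, all samples may be attacked.
- **The rate is sharp.** No method can lower the constant in the exponent. Moreover, the radius $\sigma\sqrt{\log K}$ is matched by a converse on each distribution that satisfies an information condition. The condition holds, for example, whenever the positive is the anchor before augmentation.
- **Applications.** For norm-bounded linear and deep encoders, we bound the adversarial risk of the smoothed score by a non-adversarial training loss. From a mean-field version of InfoNCE, we obtain a single Hilbert-space-valued encoder with robust retrieval and robust downstream classification.

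Section 2 discusses related work and Section 3 fixes the setting. Section 4 states the main bounds, Section 5 applies them, and Section 6 shows their optimality. The proofs are in Section 7 and the appendix, and Section 8 concludes.

## 2 Related work

**Contrastive Learning** The InfoNCE loss is due to van den Oord et al. (2018), and we use the latent class model of Arora et al. (2019). Lei et al. (2023) obtained generalization bounds with at most polylogarithmic dependence on the number of negatives. Li et al. (2026) showed that more negatives improve the estimation of a limiting contrastive risk. These results do not concern attacks.

**Adversarial Robustness** Our construction is a form of randomized smoothing (Lecuyer et al., 2019; Li et al., 2019; Cohen et al., 2019). Smoothing has been applied to top-$k$ prediction (Jia et al., 2020), retrieval (Wu et al., 2022), contrastive pre-training (Pang et al., 2022) and feature maps (Xia et al., 2026). Its limitations for $\ell_\infty$ attacks are known (Blum et al., 2020). The usual certificate bounds the decrease of the correct score and the increase of a competing score separately. In our problem that argument gives the exponent $2\beta^2/\sigma^2$, which squares the required ratio $K/k$. We control the two changes jointly. To do so, we extend the Gaussian case of Wang's (1997) Harnack inequality by means of Borell's (1982) reverse hypercontractivity, a tool that Liu et al. (2020) used for converses in coding theory.

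**Adversarial Contrastive Learning** Zou & Liu (2023) bounded the downstream adversarial risk by the adversarial contrastive risk. Ghanooni et al. (2024) and Wen et al. (2024) improved the generalization bounds for the latter. All of these guarantees require a small adversarial training loss. We are not aware of an earlier result that derives robustness from the number of negatives.

## 3 Problem Formulation

### 3.1 Contrastive Representation Learning

Inputs lie in $\mathbb R^D$. A latent class $c$ is drawn from a distribution $\rho$, and the anchor $x$ and positive $x^+$ are drawn independently from $\mathcal D_c$. The negatives $x_1^-,x_2^-,\dots$ are drawn independently from the law $\mathcal D_{\rm neg}$ of $x^+$. The augmented anchor is $z=x+\sigma\xi$, where $\sigma>0$ and $\xi$ has the standard Gaussian law $\gamma$.

A *score* is a Borel function $s:\mathbb R^D\times\mathbb R^D\to\mathbb R$. An encoder $f$ defines the score $f(z)^Tf(y)$. For a list of points $Y$, let
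$$\mathrm{soft}(z,y\mid Y)=\frac{e^{s(z,y)}}{e^{s(z,y)}+\sum_{y'\in Y}e^{s(z,y')}},\qquad 
\mathrm{hard}(z,y\mid Y)=\frac{\mathbf 1\{s(z,y)\ge\max_{y'\in Y}s(z,y')\}}{1+\#\{y'\in Y:s(z,y')=s(z,y)\}}.$$
Both quantities have the following properties.

- **(P1)** They lie in $[0,1]$ and do not increase when $Y$ is enlarged.
- **(P2)** If each member of a list is evaluated against the remaining members, the values sum to one.

**Definition 3.1 (Standard risks).** The InfoNCE risk and the retrieval error with $K$ negatives are
$$L_K(s)=-\mathbb E\log\mathrm{soft}(z,x^+\mid x^-_{1:K}),\qquad \mathrm{err}_K(s)=1-\mathbb E\,\mathrm{hard}(z,x^+\mid x^-_{1:K}).$$

### 3.2 Adversarial Contrastive Representation Learning

At test time there are $k$ negatives. The attacker sees the whole tuple and the score, and adds a vector $\delta$ with $\|\delta\|_2\le\beta$ to the clean anchor. Write $u_j(\delta)=s(x+\delta,x^+)-s(x+\delta,x_j^-)$.

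**Definition 3.2 (Adversarial risks).** The adversarial InfoNCE risk, hinge risk and retrieval error are
$$L_k^{\rm adv}(s)=\mathbb E\sup_\delta\log\Big(1+\sum_{j\le k}e^{-u_j(\delta)}\Big),\qquad H_k^{\rm adv}(s)=\mathbb E\sup_\delta\max_{j\le k}\,(1-u_j(\delta))_+,$$
$$\mathrm{err}^{\rm adv}_k(s;\beta)=\mathbb P\big(u_j(\delta)\le0\text{ for some }\delta\text{ and some }j\le k\big).$$

Ties therefore go to the attacker. Expectations refer to completed measures, so the suprema are measurable. Every upper bound below also covers $\ell_\infty$ attacks of radius $\beta/\sqrt D$. Throughout, $r=\beta/\sigma>0$, and logarithms are natural.

## 4 Adversarial Risk Bounds

**Definition 4.1 (Smoothed scores).** Let $1\le k<K$. Draw once a *bank* $Y$ of $K-k$ independent samples from $\mathcal D_{\rm neg}$, and set
$$\bar s(x,y)=2\log\mathbb E_\xi\sqrt{\mathrm{soft}(x+\sigma\xi,y\mid Y)},\qquad \hat s(x,y)=\mathbb E_\xi\,\mathrm{hard}(x+\sigma\xi,y\mid Y).$$

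The attacker may know the bank. By (P2), at any fixed input, a random negative rarely beats the bank. The difficulty is that the attacker can choose a different input for each negative, while also lowering the score of the positive. The next lemma replaces all these choices by one measure, which depends on the positive but not on the negative.

For a function $a$ on $\mathbb R^N$, write $Pa(v)=\int a(v+\xi)\,d\gamma(\xi)$.

**Lemma 4.1 (Harnack inequality for ratios).** Let $a\ge0$ be bounded and Borel.

(i) If $\log a$ is $\gamma$-integrable, there is a function $q\ge 0$, depending only on $a$, such that
$$\int q\,d\gamma\le\exp\Big(-2\int\log a\,d\gamma\Big)\qquad\text{and}\qquad\Big(\frac{Pb(v)}{Pa(v)}\Big)^2\le e^{\|v\|_2^2}\int b^2q\,d\gamma$$
for all Borel $b\ge0$ and all $v\in\mathbb R^N$.

(ii) If $a\le1$ and $\int a\,d\gamma\ge\theta$ for some $\theta\in(0,1)$, there is a function $q\ge0$, depending only on $a,\theta,r$, such that
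$$\int q\,d\gamma\le2e^{(r+3\sqrt{\log(1/\theta)})^2}\qquad\text{and}\qquad\Big(\frac{Pb(v)}{Pa(v)}\Big)^2\le\int b^2q\,d\gamma$$
for all Borel $b\ge0$ and all $\|v\|_2\le r$.

In both cases, $q$ does not depend on any coordinate on which $a$ does not depend.

For $a=1$, part (i) is the classical inequality $Pb(v)^2\le e^{\|v\|_2^2}\int b^2d\gamma$. Thus an arbitrary denominator leaves the exponent unchanged. Combining the lemma with the exchangeability of the test negatives and the bank gives our main result.

**Theorem 4.1.** Let $\eta=ke^{\beta^2/\sigma^2}/(K-k+1)$. For every data distribution and every score $s$,
$$\mathbb E_Y L_k^{\rm adv}(\bar s)\le L_K(s)+\log(1+\eta),\qquad \mathbb E_Y H_k^{\rm adv}(\bar s)\le L_K(s)+\log(1+e\eta).$$

No continuity or boundedness of $s$ is needed. For instance, with $K=65536$, $k=100$ and $\beta=2\sigma$, the first bound exceeds $L_K(s)$ by less than $0.09$.

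The second result starts from the retrieval error. It therefore also applies to scores trained with the hinge loss, which dominates that error.

**Theorem 4.2.** For every data distribution, every score $s$ and every $\theta\in(0,1)$,
$$\mathbb E_Y\,\mathrm{err}_k^{\rm adv}(\hat s;\beta)\le\mathrm{err}_K(s)+\theta+\frac{2k}{K-k+1}\exp\Big(\big(\beta/\sigma+3\sqrt{\log(1/\theta)}\big)^2\Big).$$

**Corollary 4.1 (Attacks on all samples).** Suppose that independent noise of level $\sigma$ is added to all $K+2$ samples in Definition 3.1, and that the expectations in Definition 4.1 also average over such noise on $y$ and on the bank. Then both theorems hold against an attacker who perturbs the anchor, the positive and the $k$ negatives, subject to
$$\|\delta\|_2^2+\|\delta^+\|_2^2+\|\delta_j^-\|_2^2\le\beta^2\quad\text{for each }j\le k.$$

**Remark (Other attacks).** Let $A(x,\delta)$ be any attack, and let $Q_x$ be any augmentation law, used in place of the Gaussian. Put $Q=Q_x$ and $Q'=Q_{A(x,\delta)}$. The Cauchy–Schwarz and Donsker–Varadhan inequalities give
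$$\Big(\int b\,dQ'\Big)^2\le e^{D_2(Q'\|Q)}\int b^2dQ,\qquad \log\int a\,dQ'\ge\int\log a\,dQ-\mathrm{KL}(Q\|Q'),$$
where $D_2$ is the Rényi divergence of order two. These bounds can replace Lemma 4.1(i), with $q$ constant. Hence Theorem 4.1 holds with exponent $\sup_{x,\delta}[D_2(Q'\|Q)+2\,\mathrm{KL}(Q\|Q')]$. For Gaussian noise this elementary argument gives $2\beta^2/\sigma^2$.

**Remark (Finitely many noise draws).** One may estimate $\hat s$ from $T$ noise vectors drawn after the attack. Theorem 4.2 then holds with its last term multiplied by $16$ and an additional term $(k+1)\exp(-T\theta^2e^{-r^2}/12)$. The proof is in Appendix A.2.

## 5 Applications

### 5.1 Linear and Nonlinear Features

Suppose the data lie in the Euclidean ball of radius $\Psi$, and let $\Pi$ be the projection onto that ball. Let $\mathcal F$ be a class of encoders into $\mathbb R^d$ with $\|f\|_1\le R$ on the ball, and put $s_f(z,y)=f(\Pi z)^Tf(y)$. Assume that the coordinate class $\tilde{\mathcal F}=\{(x,i)\mapsto f_i(x):f\in\mathcal F\}$ has $\ell_\infty$ covering numbers, on any $N$ points, satisfying
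$$\log\mathcal N_\infty(\varepsilon,\tilde{\mathcal F},N)\le\Gamma^2\varepsilon^{-2}\log\big(\Gamma_0N(1+1/\varepsilon)\big).\tag{1}$$

Linear features $x\mapsto Ux$ with $\|U\|_F\le\Lambda$ satisfy (1) with $\Gamma=6\Lambda\Psi$ (Zhang, 2002). Norm-bounded deep networks satisfy it with $\Gamma$ of the order of their spectral complexity (Ledent et al., 2021; see Lemma 7.3 of Ghanooni et al., 2024).

**Corollary 5.1.** Assume (1), let $K=k+\lceil kne^{\beta^2/\sigma^2}\rceil$, and let $\hat L_K$ be the empirical InfoNCE loss on $n$ independent tuples with noisy anchors. With probability at least $1-\alpha$, for all $f\in\mathcal F$,
$$\mathbb E_YL_k^{\rm adv}(\bar s_f)\le\hat L_K(s_f)+\frac9n+12R^2\sqrt{\frac{\log(2/\alpha)}{2n}}+\tilde O\Big(R\Gamma\sqrt{\frac{1+\log k+\beta^2/\sigma^2}{n}}\Big),$$
where $\tilde O$ hides logarithmic factors in $n,d,R,\Gamma_0$ only.

**Remark.** The training loss contains no maximization. The term $\beta^2/\sigma^2$ replaces the term of order $D$ that comes from discretizing the perturbation set. The dimension can still enter through $\Psi$, which must be at least of order $\sigma\sqrt D$ if the noise is not to be clipped.

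### 5.2 A Robust Encoder and Downstream Classification

The smoothed scores above need not be inner products. We now construct one encoder, shared by anchors and candidates.

Let $f$ be bounded and Borel, and let $\mu$ be the law of $z=x+\sigma\xi$. Define
$$\kappa(z,y)=e^{f(z)^Tf(y)},\qquad Z(z)=\int\kappa(z,y)\,d\mu(y),\qquad J(z)=\int\frac{\kappa(z,y)}{\sqrt{Z(z)Z(y)}}\,d\mu(y).$$
With an independently augmented positive $z^+=x^++\sigma\xi^+$, let
$$L_K^{\rm mf}(f)=\mathbb E\log\big(1+KZ(z)/\kappa(z,z^+)\big).$$
This is InfoNCE with the sum over negatives replaced by its mean, as in Chuang et al. (2020).

The map $\phi(z)=(f(z)^{\otimes i}/\sqrt{2^ii!})_{i\ge0}$ takes values in a Hilbert space and satisfies $\langle\phi(z),\phi(y)\rangle=\sqrt{\kappa(z,y)}$. Set
$$w=\frac1{\sqrt Z\,\max\{1,J\}},\qquad F(x)=\mathbb E_\xi\Big[\sqrt{w(x+\sigma\xi)}\;\phi(x+\sigma\xi)\Big].$$

**Theorem 5.1.** Each of the following errors is at most
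$$\frac{L_K^{\rm mf}(f)+2ke^{\beta^2/\sigma^2}/K}{\log2}.$$

(i) The adversarial retrieval error of the score $\langle F(x),F(y)\rangle$ with $k$ negatives, under the attack of Corollary 4.1.

(ii) The adversarial error of the mean classifier. Here $c_0,\dots,c_k$ are independent draws from $\rho$, the input is $x\sim\mathcal D_{c_0}$, and $W_c=\mathbb E_{y\sim\mathcal D_c}F(y)$. An error occurs if $\langle F(x+\delta),W_{c_j}-W_{c_0}\rangle\ge0$ for some $j\ge1$ and $\|\delta\|_2\le\beta$.

## 6 Optimality

The first result shows that with a smaller exponent, a robust score need not exist at all.

**Theorem 6.1.** For all $c,\epsilon\in(0,1)$ there is $r_0$ with the following property. For every $k\ge1$ and $\beta/\sigma\ge r_0$, there are a dimension $D$, a latent class distribution on $\mathbb R^D$ and a linear encoder such that:

(i) the encoder has $L_K\le\epsilon$ and $\mathrm{err}_K\le\epsilon$ for all $K\le ke^{(1-c)\beta^2/\sigma^2}$;

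(ii) every score has adversarial retrieval error at least $1/11$ with $k$ negatives, even if the attacker is restricted to $\|\delta\|_\infty\le\beta/\sqrt D$.

The second result concerns individual distributions. Let $p_y$ be the density of $z$ given $x^+=y$, and put $s^*(z,y)=\log p_y(z)$. The softmax of $s^*$ is the posterior probability that a candidate is the positive. Hence $s^*$ minimizes both $L_K$ and $\mathrm{err}_K$. Let $I=I(x;z\mid x^+)$ denote the conditional mutual information.

**Theorem 6.2.** Suppose $I<\infty$, let $\epsilon\in(0,1)$, and let $\beta/\sigma\ge\sqrt{\log K}+3\sqrt{(I+1)/\epsilon}$. Then
$$\mathrm{err}_K(s^*)\le\inf_s\mathrm{err}_K^{\rm adv}(s;\beta)+3\epsilon.$$

Applying Theorems 4.2 and 6.2 with arbitrarily small fixed $\theta$ and $\epsilon$ gives a two-sided comparison.

**Corollary 6.1.** Consider any sequence of problems with $K\to\infty$, $\log k=o(\log K)$ and $I=o(\log K)$. Put $\beta_K=\sigma\sqrt{\log K}$. For every fixed $c\in(0,1)$,
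$$\mathbb E_Y\,\mathrm{err}_k^{\rm adv}\big(\widehat{s^*};(1-c)\beta_K\big)-o(1)\ \le\ \mathrm{err}_K(s^*)\ \le\ \inf_s\mathrm{err}_K^{\rm adv}\big(s;(1+c)\beta_K\big)+o(1).$$

Under these conditions, whatever error adversarial training can achieve against $K$ negatives, the smoothed InfoNCE minimizer achieves against $k$ negatives at asymptotically the same radius.

**Remark.** We have $I=0$ when $x^+=x$, whatever the law of $x$. More generally, $I$ is at most the conditional entropy of $x$ given $x^+$, and at most $\mathbb E\|x-x^+\|_2^2/(2\sigma^2)$.

## 7 Proofs

### 7.1 Proofs of Results in Section 5

*Proof of Corollary 5.1.* We use Theorem 4.1 of Ghanooni et al. (2024) with the trivial attack. For a loss that is $1$-Lipschitz in $\ell_\infty$ and has range of length $B$, it states that, with probability at least $1-\alpha$, the generalization gap is uniformly at most
$$3B\sqrt{\frac{\log(2/\alpha)}{2n}}+\inf_{t>0}\Big(8t+\frac{24}{\sqrt n}\int_t^B\sqrt{\log\mathcal N_\infty\big(\varepsilon/(8R),\tilde{\mathcal F},nd(K+2)\big)}\,d\varepsilon\Big).$$
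InfoNCE is $1$-Lipschitz in $\ell_\infty$, and score differences lie in $[-2R^2,2R^2]$, so we may take $B=4R^2$. Choose $t=1/n$, insert (1), and use $\log(K+2)\le\log(5kn)+r^2$. Since $\eta\le1/n$, our Theorem 4.1 completes the proof. □

*Proof of Theorem 5.1.* Put $G(z,y)=w(z)w(y)\kappa(z,y)$. This function is bounded above and away from zero, and
$$\langle F(x),F(y)\rangle=\mathbb E\sqrt{G(x+\sigma\xi,y+\sigma\xi')}.$$
Since $w\le Z^{-1/2}$, for every $z$,
$$\int G(z,y)\,d\mu(y)\le\frac{J(z)}{\max\{1,J(z)\}}\le1.\tag{2}$$

For (i), fix $x,x^+$ and apply Lemma 4.1(i) in $\mathbb R^{3D}$, with coordinates $(\xi,\xi^+,\xi^-)$, to
$$a=\sqrt{G(z,z^+)},\qquad b_j=\sqrt{G(z,x_j^-+\sigma\xi^-)}.$$
Let $V=\sum_{j\le k}\sup_{\|v\|_2\le r}(Pb_j(v)/Pa(v))^2$. An error forces $V\ge1$, so its probability is at most $\mathbb E\log(1+V)/\log2$. Since $q$ does not depend on $\xi^-$, inequality (2) gives
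$$\mathbb E[V\mid x,x^+]\le ke^{r^2}\exp\big(-\mathbb E_{\xi,\xi^+}\log G(z,z^+)\big).$$
Put $\eta'=ke^{r^2}/K$. Concavity of the logarithm, followed by convexity of $t\mapsto\log(1+e^t)$, yields
$$\mathbb E\log(1+V)\le\mathbb E\log\big(1+\eta'K/G(z,z^+)\big).\tag{3}$$

Write $M=\max\{1,J\}$. Using $1+tt'\le(1+t)(1+t')$, the right side of (3) is at most
$$\mathbb E\log\Big(1+\frac{K\sqrt{Z(z)Z(z^+)}}{\kappa(z,z^+)}\Big)+\eta'\,\mathbb E\,M(z)M(z^+).$$
The first term is at most $L_K^{\rm mf}(f)$, by the same convexity and the exchangeability of $z$ and $z^+$. For the second, Cauchy–Schwarz gives $J(z)^2\le\int\kappa(z,y)Z(y)^{-1}d\mu(y)$, so $\int J^2d\mu\le1$. Therefore $\mathbb E\,M(z)M(z^+)\le\int M^2d\mu\le2$. This proves (i).

For (ii), fix $x,c_0$ and work in $\mathbb R^D$ with
$$b_j(\xi)=\mathbb E_{y\sim\mathcal D_{c_j},\,\xi'}\sqrt{G(x+\sigma\xi,y+\sigma\xi')},\qquad a=b_0.$$
Jensen's inequality and (2) give $\mathbb E_{c_j}b_j^2\le1$ pointwise for $j\ge1$. Jensen's inequality also gives $2\log a\ge\mathbb E[\log G(z,z^+)\mid z,c_0]$. Hence (3) holds again, and the rest of the argument is unchanged. □

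### 7.2 Proofs of Results in Section 6

By rescaling, assume $\sigma=1$ and $\beta=r$. Let $\varphi$ be the standard Gaussian density. For a nonnegative vector $t$, put $\Delta(t)=\sum_it_i-\max_it_i$. This function is nondecreasing in each coordinate.

The next lemma says that, among separated point sets, orthogonal ones are the hardest to decode. The comparison in its proof is the monotonicity of the Wills functional (Mourtada, 2023). We include the interpolation argument for completeness.

**Lemma 7.1.** Let $r\ge\sqrt{\log K}$. If $u_1,\dots,u_n$, with $n\le K+1$, have pairwise distances at least $2r$, then
$$\int\Delta\big((\varphi(z-u_i))_i\big)\,dz\le n\,e^{-(r-\sqrt{\log K})^2/2}.$$

*Proof.* Let $\Sigma$ be the Gram matrix of the points. Then
$$\int\max_i\varphi(z-u_i)\,dz=\mathbb E\max_ie^{X_i},\qquad X\sim N(-\tfrac12\mathrm{diag}\,\Sigma,\ \Sigma).$$
Let $X_t$ have the analogous law for $\Sigma_t=(1-t)2r^2\,\mathrm{Id}+t\Sigma$. For $p>1$, put $\psi(x)=(\sum_ie^{px_i})^{1/p}$. Its derivatives satisfy $\sum_j\psi_{ij}=\psi_i$, and $\psi_{ij}\le0$ for $i\ne j$. Gaussian integration by parts gives
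$$\frac d{dt}\mathbb E\psi(X_t)=\frac12\mathbb E\Big[\sum_{i,j}\dot\Sigma_{ij}\psi_{ij}-\sum_i\dot\Sigma_{ii}\psi_i\Big]=-\frac14\sum_{i\ne j}\big(\|u_i-u_j\|_2^2-4r^2\big)\,\mathbb E\psi_{ij}\ge0.$$
Letting $p\to\infty$ shows that the integral in the lemma is largest for orthogonal vectors of length $\sqrt2r$.

For such vectors the integral equals $n\,\mathbb P(\max_{2\le j\le n}\zeta_j-\zeta_1\ge\sqrt2r)$, where the $\zeta_j$ are independent standard normal variables. The random variable in this event is a $\sqrt2$-Lipschitz function of $\zeta$ with mean at most $\sqrt{2\log K}$. Gaussian concentration gives the claim. □

*Proof of Theorem 6.1.* Let $N=\lceil e^{(1-c/2)r^2}\rceil$. Take a Hadamard matrix of order $D/2\ge N+k$, with rows $h_1,h_2,\dots$, and put $\beta_\infty=r/\sqrt D$. For $i\le N$ and $l\le k$, define
$$u_i=(2\beta_\infty h_i,\,0),\qquad u_{N+i}=(0,\,2\beta_\infty h_i),\qquad w_l=(Sh_{N+l},\,0),$$
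where $S$ is large. These vectors are orthogonal, and $\|u_i\|_2=\sqrt2r$. The classes are the $2kN$ point masses at $w_l+u_i$, with equal probabilities. The encoder is $f(x)=x$.

(i) All data points have the same norm. Hence $e^{z^Ty}$ is proportional to the posterior $\pi(y\mid z)=\mathbb P(x=y\mid z)$. By Jensen's inequality,
$$L_K\le\mathbb E\log\Big(1+\frac{K}{2kN\,\pi(x\mid z)}\Big)\le\frac K{2kN}+\mathrm{Ent}(l\mid z)+\mathrm{Ent}(i\mid z),$$
where $\mathrm{Ent}$ is Shannon entropy. The first term is at most $e^{-cr^2/2}$. The second tends to zero as $S\to\infty$. By Lemma 7.1, the index $i$ can be decoded with error probability at most $e^{-(r-\sqrt{\log2N})^2/2}$, which is exponentially small in $r^2$. Fano's inequality then shows that the third term tends to zero as $r\to\infty$, uniformly in $k$. Finally, $\mathrm{err}_K\le L_K/\log2$.

(ii) Generate a test tuple by drawing $k+1$ independent candidates and choosing one uniformly as $x=x^+$. Two candidates of the form $w_l+u_i$ and $w_l+u_{N+i'}$, with $i,i'\le N$, are both within $\ell_\infty$ distance $\beta_\infty$ of their midpoint. At most one of them can therefore be retrieved robustly.

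For a fixed $l$, the probability that there is exactly one candidate of each form is
$$\frac{(k+1)k}{4k^2}\Big(1-\frac1k\Big)^{k-1}\ge\frac{k+1}{4ek}.$$
Summing over $l$ and dividing by $k+1$ gives an error of at least $1/(4e)>1/11$. □

*Proof of Theorem 6.2.* Fix a score $s$. Generate a tuple by drawing $y_0,\dots,y_K$ independently from $\mathcal D_{\rm neg}$, choosing a uniform index $i$, and drawing $x$ from its conditional law $\nu_i$ given $x^+=y_i$. Writing $p_i=p_{y_i}$, we have
$$1-\mathrm{err}_K(s^*)=\frac1{K+1}\,\mathbb E\int\max_ip_i(z)\,dz.\tag{4}$$

Fix the candidates. Let $G_i$ be the set of points $x$ such that $s$ ranks $y_i$ strictly first throughout the ball of radius $r$ around $x$. Points in different sets $G_i$ are more than $2r$ apart, since otherwise both rankings would hold at their midpoint.

Put $t=(I+1)/\epsilon$. Draw $x_i\sim\nu_i$ independently, and define
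$$U_i(z)=\varphi(z-x_i)\,\mathbf 1\{x_i\in G_i\}\,\mathbf 1\{\varphi(z-x_i)\le e^tp_i(z)\},$$
$$\bar U_i(z)=\mathbb E_{x_i}U_i(z),\qquad v_i(z)=\bar U_i(z)\,\mathbf 1\{\bar U_i(z)\ge\epsilon p_i(z)\}.$$

We first bound the mass lost in these truncations. The information density $\iota=\log(\varphi(z-x)/p_{x^+}(z))$ has mean $I$. Since $\mathbb Ee^{-\iota}=1$, its negative part has mean at most $1$. Markov's inequality gives $\mathbb P(\iota>t)\le\epsilon$. Consequently,
$$\frac1{K+1}\,\mathbb E\int\sum_iv_i\,dz\ge1-\mathrm{err}_K^{\rm adv}(s;r)-2\epsilon.\tag{5}$$

Next we bound the overlap of the functions $v_i$. Fix $z$. If $v_i>0$, then $U_i$ has mean $v_i$ and is at most $e^tv_i/\epsilon$. Hence
$$\mathbb P(U_i\ge v_i/2)\ge\epsilon e^{-t}/2,$$
and this also holds when $v_i=0$. Let $i^*$ maximize $v_i$. Monotonicity of $\Delta$ gives
$$\Delta(U)\ge\mathbf 1\{U_{i^*}\ge v_{i^*}/2\}\sum_{j\ne i^*}\frac{v_j}2\,\mathbf 1\{U_j\ge v_j/2\}.$$
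By independence, $\Delta(v)\le8\epsilon^{-2}e^{2t}\,\mathbb E\Delta(U)$. Now apply Lemma 7.1 to those points $x_i$ that lie in $G_i$. Since $r-\sqrt{\log K}\ge3\sqrt t$,
$$\frac1{K+1}\int\Delta(v)\,dz\le8\epsilon^{-2}e^{2t-9t/2}\le8\epsilon^{-2}e^{-5/(2\epsilon)}\le\epsilon.\tag{6}$$
The last step uses $\sup_{y>0}8y^3e^{-5y/2}<1$.

Finally, $\max_ip_i\ge\max_iv_i=\sum_iv_i-\Delta(v)$. Substituting (5) and (6) into (4) proves the theorem. □

## 8 Conclusion

With Gaussian augmentation of level $\sigma$ followed by smoothing, an $\ell_2$ attacker of radius $\beta$ costs a factor of order $e^{\beta^2/\sigma^2}$ in the number of negatives, and the constant in this exponent is optimal.

The guarantees concern the smoothed model, not the original encoder. They are useful when the noisy task with $K$ negatives can be solved, which requires at least of order $K$ latent classes. The sharp converse needs $I=o(\log K)$. It remains open to find the sharp rate for non-Gaussian augmentations, and to obtain a finite-dimensional shared encoder directly from the finite-$K$ loss.

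## References

S. Arora, H. Khandeparkar, M. Khodak, O. Plevrakis, and N. Saunshi. A theoretical analysis of contrastive unsupervised representation learning. *ICML*, 2019.

A. Blum, T. Dick, N. Manoj, and H. Zhang. Random smoothing might be unable to certify $\ell_\infty$ robustness for high-dimensional images. *JMLR*, 21, 2020.

C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180, 1982.

C.-Y. Chuang, J. Robinson, Y.-C. Lin, A. Torralba, and S. Jegelka. Debiased contrastive learning. *NeurIPS*, 2020.

J. Cohen, E. Rosenfeld, and Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

N. Ghanooni, W. Mustafa, Y. Lei, A. W. Lin, and M. Kloft. Generalization bounds with logarithmic negative-sample dependence for adversarial contrastive learning. *TMLR*, 2024.

J. Jia, X. Cao, B. Wang, and N. Z. Gong. Certified robustness for top-$k$ predictions against adversarial perturbations via randomized smoothing. *ICLR*, 2020.

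M. Lecuyer, V. Atlidakis, R. Geambasu, D. Hsu, and S. Jana. Certified robustness to adversarial examples with differential privacy. *IEEE Symposium on Security and Privacy*, 2019.

A. Ledent, W. Mustafa, Y. Lei, and M. Kloft. Norm-based generalisation bounds for deep multi-class convolutional neural networks. *AAAI*, 2021.

Y. Lei, T. Yang, Y. Ying, and D.-X. Zhou. Generalization analysis for contrastive representation learning. *ICML*, 2023.

B. Li, C. Chen, W. Wang, and L. Carin. Certified adversarial robustness with additive noise. *NeurIPS*, 2019.

Y. Li, X. Wei, T. Yang, and Y. Ying. Statistical consistency and generalization of contrastive representation learning. *ICML*, 2026.

J. Liu, R. van Handel, and S. Verdú. Second-order converses via reverse hypercontractivity. *Mathematical Statistics and Learning*, 2020.

J. Mourtada. Universal coding, intrinsic volumes, and metric complexity. arXiv preprint, 2023.

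A. van den Oord, Y. Li, and O. Vinyals. Representation learning with contrastive predictive coding. arXiv:1807.03748, 2018.

Y. Pang, B. Liu, and J. Zhou. RUSH: Robust contrastive learning via randomized smoothing. arXiv:2207.05127, 2022.

F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probability Theory and Related Fields*, 109, 1997.

W. Wen, H. Li, T. Gong, and H. Chen. Towards sharper generalization bounds for adversarial contrastive learning. *IJCAI*, 2024.

Y. Wu, H. Zhang, and H. Huang. RetrievalGuard: Provably robust 1-nearest neighbor image retrieval. *ICML*, 2022.

S. Xia, M. Ding, C. Kong, W. Yang, and X. Jiang. Feature-space smoothing: Certified robustness of deep representations. arXiv:2601.16200, 2026.

T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR*, 2, 2002.

X. Zou and W. Liu. Generalization bounds for adversarial contrastive learning. *JMLR*, 24, 2023.

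## A Appendix

This appendix proves the results of Section 4.

### A.1 Proof of Lemma 4.1

Let $T_\varrho h(w)=\mathbb E\,h(\varrho w+\sqrt{1-\varrho^2}\,\xi)$, and write $\|h\|_p=(\int h^p\,d\gamma)^{1/p}$ for $p\neq0$.

**Theorem A.1 (Borell, 1982).** Let $h\ge0$ be bounded, let $p'<0<p<1$, and let $0\le\varrho\le\sqrt{(1-p)/(1-p')}$. Then $\|T_\varrho h\|_{p'}\ge\|h\|_p$.

*Proof of Lemma 4.1.* Define
$$h(w)=\mathbb E_\xi\Big[a\Big(\frac{w+\xi}{\sqrt2}\Big)\,a\Big(\frac{w-\xi}{\sqrt2}\Big)\Big],\qquad g=T_{1/\sqrt2}\,h.$$
These functions ignore every coordinate that $a$ ignores.

If $w\sim N(2v,\mathrm{Id})$, then $(w+\xi)/\sqrt2\sim N(\sqrt2v,\mathrm{Id})$. If $w\sim N(\sqrt2v,\mathrm{Id})$, then the two vectors $(w\pm\xi)/\sqrt2$ are independent with law $N(v,\mathrm{Id})$. Therefore
$$Pg(2v)=Ph(\sqrt2v)=Pa(v)^2.\tag{7}$$
In particular $\int h\,d\gamma=(\int a\,d\gamma)^2>0$, so $g$ is positive everywhere.

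Let $\ell_v(\xi)=e^{v^T\xi-\|v\|_2^2/2}$. Then $Pb(v)=\int b\,\ell_v\,d\gamma$ and $\ell_v^2=e^{\|v\|_2^2}\ell_{2v}$. For any constant $\varepsilon\ge0$, Cauchy–Schwarz and (7) give
$$Pb(v)^2\le\int\ell_v^2\,(g+\varepsilon)\,d\gamma\int\frac{b^2}{g+\varepsilon}\,d\gamma=e^{\|v\|_2^2}\big(Pa(v)^2+\varepsilon\big)\int\frac{b^2}{g+\varepsilon}\,d\gamma.\tag{8}$$

For $u\in(0,1/2)$, Theorem A.1 applies with $p=u$, $p'=2u-1$ and $\varrho=1/\sqrt2$. It gives
$$\int g^{-(1-2u)}\,d\gamma\le\|h\|_u^{-(1-2u)}.\tag{9}$$

(i) Take $q=1/g$. The ratio bound is (8) with $\varepsilon=0$. Two applications of Jensen's inequality give
$$\log\|h\|_u\ge\int\log h\,d\gamma\ge2\int\log a\,d\gamma.$$
Insert this into (9) and let $u\to0$. Fatou's lemma gives the bound on $\int q\,d\gamma$.

(ii) Since $a\le1$, Cauchy–Schwarz gives $\theta^2\le Pa(v)\int\ell_v^{-1}d\gamma$. Hence
$$Pa(v)\ge\theta^2e^{-r^2}\qquad\text{for }\|v\|_2\le r.\tag{10}$$
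Take $\varepsilon=\theta^4e^{-2r^2}$ and $q=2e^{r^2}/(g+\varepsilon)$. The ratio bound follows from (8) and (10).

Put $\tau=\log(1/\theta)$. Since $0\le h\le1$, we have $\|h\|_u\ge(\int h\,d\gamma)^{1/u}\ge e^{-2\tau/u}$. Using $g+\varepsilon\ge g^{1-2u}\varepsilon^{2u}$ and (9),
$$\int q\,d\gamma\le2\exp\Big(r^2+2u(4\tau+2r^2)+\frac{2\tau(1-2u)}u\Big)\le2\exp\Big(r^2+4ur^2+\frac{2\tau}u\Big).$$
Choose $u=\sqrt\tau/(\sqrt2r+2\sqrt\tau)$. The last exponent is then at most $r^2+4\sqrt2\,r\sqrt\tau+4\tau\le(r+3\sqrt\tau)^2$. □

### A.2 Proofs of Theorem 4.1, Theorem 4.2 and Corollary 4.1

List the $k$ test negatives, followed by the bank, as $y_1,\dots,y_K$. Let $\mathbb E'$ denote expectation conditional on $x$, $x^+$ and the unordered multiset of these $K$ points. Under $\mathbb E'$, their order is uniformly random. As before, $z=x+\sigma\xi$.

*Proof of Theorem 4.1.* We may assume $L_K(s)<\infty$. For $j\le k$, set
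$$a(\xi)=\sqrt{\mathrm{soft}(z,x^+\mid y_{1:K})},\qquad b_j(\xi)=\sqrt{\mathrm{soft}(z,y_j\mid Y)}.$$
The quantity $\lambda=-2\int\log a\,d\gamma$ is nonnegative and has mean $L_K(s)$, so it is finite almost surely. The function $a$ is symmetric in $y_1,\dots,y_K$. Hence $a$, $\lambda$ and the function $q$ from Lemma 4.1(i) are fixed under $\mathbb E'$.

For $\delta=\sigma v$, Definition 4.1 and (P1) give
$$e^{\bar s(x+\delta,y_j)}=Pb_j(v)^2,\qquad e^{\bar s(x+\delta,x^+)}\ge Pa(v)^2.$$
Lemma 4.1(i) therefore yields
$$V:=\sum_{j\le k}\ \sup_{\|\delta\|_2\le\beta}e^{\bar s(x+\delta,y_j)-\bar s(x+\delta,x^+)}\le e^{r^2}\sum_{j\le k}\int b_j^2\,q\,d\gamma.$$

The point $y_j$ and the $K-k$ bank points are exchangeable under $\mathbb E'$. By (P2), $\mathbb E'b_j(\xi)^2=1/(K-k+1)$ for every $\xi$. Thus $\mathbb E'V\le\eta e^\lambda$. For any $C>0$, Jensen's inequality and $\lambda\ge0$ give
$$\mathbb E'\log(1+CV)\le\log(1+C\eta e^\lambda)\le\lambda+\log(1+C\eta).$$
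The adversarial InfoNCE loss is at most $\log(1+V)$, and the adversarial hinge loss is at most $\log(1+eV)$. Taking expectations proves both bounds. □

*Proof of Theorem 4.2.* Now set
$$a(\xi)=\mathrm{hard}(z,x^+\mid y_{1:K}),\qquad b_j(\xi)=\mathrm{hard}(z,y_j\mid Y).$$
The variable $1-\int a\,d\gamma$ is nonnegative and has mean $\mathrm{err}_K(s)$. Hence $(1-\theta)\,\mathbb P(\int a\,d\gamma<\theta)\le\mathrm{err}_K(s)$, which implies
$$\mathbb P\Big(\int a\,d\gamma<\theta\Big)\le\mathrm{err}_K(s)+\theta.$$

On the complementary event, take $q$ from Lemma 4.1(ii). It is again fixed under $\mathbb E'$. By (P1), a successful attack requires $Pb_j(v)\ge Pa(v)$ for some $j\le k$ and $\|v\|_2\le r$. It therefore requires
$$V':=\sum_{j\le k}\int b_j^2\,q\,d\gamma\ge1.$$
Since $b_j^2\le b_j$, property (P2) gives
$$\mathbb E'V'\le\frac{k}{K-k+1}\int q\,d\gamma.$$
Markov's inequality completes the proof. □

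*Proof of the remark on finitely many noise draws.* In the preceding proof, apply Markov's inequality to the event $V'\ge1/16$ instead. Outside this event, for every attack, each negative has smoothed score at most $m/4$, where $m$ is the smoothed score of the positive. By (10), $m\ge\theta^2e^{-r^2}$. Each estimated score averages $T$ independent variables in $[0,1]$. By the Chernoff bounds, each of the $k+1$ estimates reaches or crosses $m/2$ with probability at most $e^{-Tm/12}$. □

*Proof of Corollary 4.1.* Work in $\mathbb R^{3D}$ with coordinates $(\xi,\xi^+,\xi^-)$. In the definition of $a$, replace $x^+$ by $x^++\sigma\xi^+$ and average over independent noise on $y_1,\dots,y_K$. In the definition of $b_j$, replace $y_j$ by $y_j+\sigma\xi^-$ and average over independent noise on the bank. The comparison of the positive with the $j$-th negative now corresponds to the shift $v=(\delta,\delta^+,\delta_j^-)/\sigma$, whose norm is at most $r$.

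The function $a$ is still symmetric in $y_1,\dots,y_K$. It does not depend on $\xi^-$, so neither does $q$. Jensen's inequality and (P2) give
$$\mathbb E'\int b_j^2\,d\gamma(\xi^-)\le\frac1{K-k+1}\qquad\text{for every }\xi.$$
In the soft case, Jensen's inequality also gives $\mathbb E\lambda\le L_K(s)$. In the hard case, $\mathbb E\int a\,d\gamma=1-\mathrm{err}_K(s)$. With these facts, both proofs apply unchanged. □
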